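# Mean Updating Makes Seeded Region Growing Lose Faint Spots: A Sharp Threshold For Gaussian Images With Six-Neighbor Adjacency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seeded region growing (SRG) is a standard tool for separating microarray spots from their background. It adds one pixel at a time to a region and then updates that region's mean. We determine how faint a spot it can recover. Our model is an $n\times n$ image with two intensity levels, a smooth boundary and independent Gaussian noise that is stronger in the foreground. Each pixel has six neighbors, and the seeds cover fixed fractions of the image. Let the contrast be $n^{-a}$. For $0<a<18/61$, the segmentation error is $n^{-1+8a/3+o(1)}$. For $18/61<a<31/48$, the background absorbs almost all of the spot outside the foreground seed. For $31/48\le a<1$, the error has no polynomial decay. The error exponent therefore jumps from $13/61$ to zero. The collapse is caused by the updating itself: with the means frozen at their seed values, the first error formula holds for all $0<a<3/8$.

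**Key Words:** Background; Boundary curves; Consistency; Critical exponents; Foreground; Image segmentation; Invasion percolation; Microarray images; Phase transition; Seeded region growing.

## 1 Introduction

This paper concerns the segmentation of faint spots. A microarray image is divided into grid cells, each holding one spot, and a gene's expression level is computed from the pixels assigned to that spot. For a weakly expressed gene, the contrast between spot and background is small relative to the noise. It is therefore important to know the contrast at which a segmentation procedure stops working.

One widely used procedure is the seeded region growing (SRG) of Adams and Bischof (1994), which Yang *et al.* (2002) adopted for microarrays. It repeatedly allocates the pixel whose intensity is nearest to the current mean of an adjacent region. It needs neither a bandwidth nor a model for the shape of the spot. Qiu and Sun (2007) argued that its lack of smoothing makes it vulnerable to noise, and proposed a kernel procedure instead. They proved consistency of their procedure at fixed contrast, but their comparison with SRG was numerical.

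We answer the question behind that comparison for a two-level Gaussian image with a noisier foreground, six-neighbor adjacency, and seeds of area proportional to the image. At contrast $\Delta=n^{-a}$, SRG recovers the spot when $a<18/61$, with error $\Delta^{-8/3}/n$ up to subpolynomial factors. Just beyond that value it loses essentially the whole spot. Lack of smoothing does not explain the collapse, because the same algorithm with frozen means remains consistent for all $a<3/8$. The cause is feedback. Foreground pixels taken by the background raise the background mean, and the higher mean admits more of them.

With frozen means, SRG is a competitive form of invasion percolation (Wilkinson and Willemsen 1983, Chayes *et al.* 1985). Percolation has been used to detect objects in thresholded images by Langovoy *et al.* (2013) and by Arias-Castro and Grimmett (2013). The latter paper, which relates detectable contrasts to the correlation length exponent, is the closest statistical precedent that we know. Its thresholds do not respond to the growth of a cluster, so no feedback arises there. Aue and Lee (2011) prove consistency for segmentations that optimize information criteria. Huang *et al.* (2026) analyze greedy merging under a deterministic separation condition. Neither result covers SRG.

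Our proofs use the critical exponents of Lawler *et al.* (2002) and Smirnov and Werner (2001), and the near-critical theory of Kesten (1987) in the form given by Nolin (2008). We also borrow four ideas:

- listing intensities in the order in which they are examined (Chayes *et al.* 1985);
- sprinkling (Aizenman *et al.* 1983);
- moment bounds for cluster sizes (Kesten 1986);
- discarding sites that are not pivotal at a large scale (Garban *et al.* 2018).

The new steps are two-sided control of the running mean and a relabeling argument. The latter shows that a moving mean keeps a region growing, whatever shape the region has acquired.

Section 2 describes the model and the procedure. Section 3 states the theorems, Section 4 compares SRG with local smoothing, and Section 5 lists what remains open. Proofs are in the appendices.

## 2 Image Segmentation By Region Growing

This section has three parts. Section 2.1 gives the model, Section 2.2 gives the algorithm, and Section 2.3 explains informally where the threshold comes from.

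### 2.1 Formulation of the problem

The pixels of a grid cell form the set $V=\{1,\dots,n\}^2$. Two pixels are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. This is the triangular lattice, and paths and connectedness always refer to it. Distances are in the maximum norm, and $\Lambda(x,r)$ is the set of pixels within distance $r$ of $x$.

Let $\Gamma_0$ be a simple closed $C^2$ curve in the open unit square, and put $\Gamma=n\Gamma_0$. The pixels inside $\Gamma$ form the foreground $\Omega_1$, and the others form the background $\Omega_2$. Write $d(x)$ for the distance from $x$ to $\Gamma$. We observe independent intensities

$$Z_x\sim N(\mu_i,\sigma_i^2)\quad (x\in\Omega_i),\qquad \mu_1=\Delta=n^{-a},\quad \mu_2=0, \tag{1}$$

where $0<a<1$ and $\sigma_1>\sigma_2>0$ are fixed. The simulations of Qiu and Sun (2007) also have $\sigma_1>\sigma_2$.

The seeds $S_i\subset\Omega_i$ are nonrandom. For a fixed $\kappa>0$, the seed $S_1$ is a square of side at least $\kappa n$, the seed $S_2$ contains such a square, and both are at distance at least $\kappa n$ from $\Gamma$. A central square and a thick frame are an example.

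Following Qiu and Sun, we measure the error of an estimated foreground $\widehat\Omega_1$ by

$$D_n=|\widehat\Omega_1\,\triangle\,\Omega_1|\,/\,|\Omega_1| .$$

### 2.2 A pseudo-code

Start with $A_i^0=S_i$. At step $k=0,1,\dots$, do the following.

1. Compute the mean intensity $m_i^k$ of $A_i^k$. Let the *frontier* $F_i^k$ be the set of unallocated pixels adjacent to $A_i^k$.
2. Find the pair $(i,x)$ with $x\in F_i^k$ that minimizes $|Z_x-m_i^k|$. Call the minimum the *level* $t_k$.
3. Add $x$ to region $i$.

Ties have probability zero. When no pixel remains, the level is $\infty$ and region 1 is $\widehat\Omega_1$. *Frozen SRG* is the same procedure with $m_i^0$ in place of $m_i^k$. We write $k(t)$ for the first step whose level exceeds $t$.

### 2.3 The effect of mean updating

Let $q=\sigma_1\Phi^{-1}(3/4)$, with $\Phi$ the standard normal distribution function. By Taylor expansion, there are constants $\alpha,\beta>0$ such that, for $x\in\Omega_1$,

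$$P(|Z_x-m|\le q+v)=\tfrac12+\alpha v-\beta(m-\Delta)^2+o\big(|v|+(m-\Delta)^2\big). \tag{2}$$

The rest of this subsection is heuristic and is not used in the proofs.

The percolation threshold of the lattice is $1/2$. So region 1 can spread through the spot at level $q$, while region 2, with its mean held at zero, needs a level higher by order $\Delta^2$. At level $q-\lambda$, with $\lambda\ge\Delta^2$, region 2 penetrates to depth $L=\lambda^{-4/3}$ and takes about $nL^{43/48}$ foreground pixels. These raise its mean by about $\Delta L^{43/48}/n$.

A rise of order $\lambda$ admits enough new pixels to open another layer of depth $L$. Growth should thus sustain itself when $\Delta L^{43/48}/n\gg\lambda$. For $\lambda=\Delta^2$, this is the condition $a>18/61$.

## 3 Some Statistical Properties

We write *whp* for "with probability tending to one."

**Theorem 3.1** *Apply SRG under the assumptions of Section 2.1, and fix any $\epsilon>0$.*

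*(i) If $0<a<18/61$, then whp*

$$n^{-1+8a/3-\epsilon}\le D_n\le n^{-1+8a/3+\epsilon}, \tag{3}$$

*and every misclassified pixel is within distance $n^{8a/3+\epsilon}$ of $\Gamma$.*

*(ii) If $18/61<a<31/48$, then $|\widehat\Omega_1\setminus S_1|=o_P(n^2)$. Consequently,*

$$D_n=1-|S_1|/|\Omega_1|+o_P(1).$$

*(iii) If $31/48\le a<1$, then whp $D_n\ge n^{-\epsilon}$.*

The theorem identifies the limit in probability of $-\log D_n/\log n$ for every $a\in(0,1)$ other than $18/61$. As $a$ increases to that value, the limit decreases to $13/61$, and immediately beyond it the limit is zero. The next result shows that updating is responsible.

**Theorem 3.2** *Under the assumptions of Section 2.1, frozen SRG satisfies the conclusions of Theorem 3.1(i) for every $0<a<3/8$.*

Thus, for $18/61<a<3/8$, the same image and seeds give a consistent segmentation without updating and an almost complete loss of the spot with it.

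## 4 A Comparison With Local Smoothing

As a benchmark, average the intensities over $\Lambda(x,\Delta^{-1}\log n)\cap V$ and assign $x$ to the seed with the nearer mean. A Gaussian tail bound shows that whp every pixel with $d(x)>\Delta^{-1}\log n$ is classified correctly. Hence $D_n=O_P(n^{-1+a}\log n)$ for all $a<1$. Bounds of this kind are classical (cf. Korostelev and Tsybakov 1993).

Table 1: The error $D_n$, ignoring subpolynomial factors.

| Range of $a$ | SRG | Frozen SRG | Local averaging (upper bound) |
|---|---|---|---|
| $(0,18/61)$ | $n^{-1+8a/3}$ | $n^{-1+8a/3}$ | $n^{-1+a}$ |
| $(18/61,3/8)$ | spot lost | $n^{-1+8a/3}$ | $n^{-1+a}$ |
| $[3/8,31/48)$ | spot lost | not treated | $n^{-1+a}$ |
| $[31/48,1)$ | no polynomial decay | not treated | $n^{-1+a}$ |

For example, take a circular spot of radius $0.3n$, a central seed of side $0.1n$, and $a=1/3$. Local averaging has error at most about $n^{-2/3}$, and frozen SRG has error about $n^{-1/9}$. The error of SRG converges to $1-1/(9\pi)\approx0.965$.

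## 5 Concluding Remarks

In our model, the noise sensitivity of SRG has two separate sources. Using single pixels instead of local averages widens the band of errors from about $\Delta^{-1}$ to about $\Delta^{-8/3}$. Updating the means then causes a collapse while that band is still a vanishing fraction of the spot.

The results are asymptotic, and we make no claim about particular small images. Six-neighbor adjacency is assumed because the required exponents are proved for that lattice. We expect the same answer with four neighbors but have not proved it. Equal variances, small seeds, nonconstant intensities and the case $a=18/61$ are not treated. Neither are implementations that store a pixel's priority without recomputing it.

# Appendix

Positive constants $c,C$ may depend on all fixed parameters but not on $n$. The number $\epsilon>0$ is fixed and sufficiently small. Lengths are rounded to integers where necessary.

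## A Preliminary Results

### A.1 Percolation estimates

Let pixels be independently open or closed. We use the following published facts (Nolin 2008, Sections 3–7, with exponents from Lawler *et al.* 2002 and Smirnov and Werner 2001). They involve a characteristic length $\xi(p)=\xi(1-p)$.

**(P1)** $\xi(p)=|p-1/2|^{-4/3+o(1)}$ as $p\to1/2$.

**(P2)** If pixels are open with probability $p<1/2$, an open path joins a given pixel to distance $r$ with probability at most $Ce^{-cr/\xi(p)}$. The same holds for closed paths if $p>1/2$.

**(P3)** Suppose the probabilities of being open, which may vary between pixels, lie between $p$ and $1-p$. Consider a square annulus with radii $1\le r<R\le\min(\xi(p),n)$.

- The probability of an open crossing is $(r/R)^{5/48}n^{o(1)}$, and so is that of a closed crossing.
- The probability of *four arms*, meaning two closed crossings not joined by a closed path in the annulus, is at most $(r/R)^{5/4}n^{o(1)}$.
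- If $r$ is large and $R\ge1.1r$, an open circuit around the center exists with probability at least $c$.

We also use duality. A rectangle without a closed crossing in one direction has an open crossing in the other, and an annulus without a closed crossing has an open circuit. Increasing events are positively correlated (Harris's inequality). On a finite product space, the probability that two events have disjoint witnesses is at most the product of their probabilities (Reimer 2000).

Call a pixel *marginal* if $\big||Z_x|-q\big|\le5\Delta$. This event has probability $O(\Delta)$.

**Lemma A.1** *Let $\lambda=n^{-g}$ with $0<g<3/4$, let $L=\lambda^{-4/3}$, and let $T$ be $S_1$ or $\Omega_2$. Declare a pixel of $\Omega_1$ open if its intensity lies in a given set of probability at most $1/2-c\lambda$. Let $\mathcal K$ consist of the $x\in\Omega_1\setminus T$ joined to $T$ by a self-avoiding path whose intermediate pixels are open.*

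*Then $E|\mathcal K|\le n^{1+o(1)}L^{43/48}$. Whp, $\mathcal K$ lies within distance $Ln^\epsilon$ of $T$, has at most $n^{1+\epsilon}L^{43/48}$ pixels, and has at most $\Delta n^{1+\epsilon}L^{43/48}$ marginal pixels.*

*Proof.* By monotonicity, take the probability to equal $1/2-c\lambda$. By (P1) and (P2), distances greater than $Ln^\epsilon$ make a superpolynomially small contribution. There are $O(n)$ pixels at each smaller distance $j$ from $T$. By (P3), each belongs to $\mathcal K$ with probability at most $\min(j,L)^{-5/48}n^{o(1)}$. Summing, and using that $\epsilon$ is arbitrary, bounds $E|\mathcal K|$. The event $x\in\mathcal K$ is independent of $Z_x$, so Markov's inequality gives both counts. ∎

**Lemma A.2** *Suppose the pixels of $\Omega_i$ are open with probability $p>1/2$, and $\xi(p)\log^{3/2}n\le r=o(n)$. Whp there is a connected open set $\mathcal N\subset\{x\in\Omega_i:d(x)>r\}$ that meets $S_i$ and has the following property. A path starting at $x\in\Omega_i$ with $d(x)\ge Cr$ cannot leave $\Lambda(x,4r)$ without first meeting $\mathcal N$.*

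*Proof.* Tile $V$ by a grid of rectangles with sides between $r$ and $2r$. For each tile meeting $\{x\in\Omega_i:d(x)\ge10r\}$, consider the $3\times3$ block of tiles around it, truncated at the border of $V$. By (P2) and duality, whp each row and each column of tiles in every such block has an open lengthwise crossing.

The crossings of a block are connected, and they meet those of neighboring blocks. They also meet every path from the central tile to the outside of the block. Since $\Gamma_0$ is $C^2$, all tiles with points at distance $Cr$ or more from $\Gamma$ are linked through the chosen tiles. The union of the crossings of these linked blocks is the required set. ∎

We call $\mathcal N$ a *net of mesh $r$*. Fix $q_*$ strictly between $\sigma_2\Phi^{-1}(3/4)$ and $q$. Whp the pixels of $\Omega_2$ with $|Z_x|\le q_*$ contain a net $\mathcal N_2$ of mesh $\log^2n$.

### A.2 The running means

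The following *absorption rule* is immediate from the algorithm. At step $k(t)$, suppose that a connected set meets region $i$, misses the other region, and has $|Z_x-m_i^{k(t)}|\le t$ at all its pixels. Then it is contained in region $i$. Also, each pixel of a region is joined to the seed within that region. So a pixel that region $i$ separates from the other seed ends in region $i$.

Call a pixel *contested* if it lies in both frontiers when it is allocated. Let $X_k$ be the number of contested pixels allocated before step $k$, and put $Y_i^k=|A_i^k\setminus\Omega_i|$.

Let $e(x)$ be the first step at which $x$ lies in a frontier. Let $\mathcal L_{ij}$ list the pixels of $\Omega_j$ whose first frontier is that of region $i$, in order of $e(x)$ and then lexicographically. For $x\in\mathcal L_{ij}$, put

$$W_x^k=\bigcup_{e(x)\le u<k}[m_i^u-t_u,\;m_i^u+t_u].$$

The window at step $u$ contains $m_i^{u+1}$. So $W_x^k$ is either empty or an interval containing $m_i^k$. Its midpoint lies between the smallest and largest of the centers $m_i^u$, as one sees from the two windows that supply its endpoints. For fixed $k$, these intervals decrease along the list. Let $\phi_j$ be the $N(\mu_j,\sigma_j^2)$ density.

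**Lemma A.3** *Whp the following holds for every $k$ such that $|m_1^u|,|m_2^u|\le1$ and $t_u\le q+1$ for all $u<k$. For $i,j\in\{1,2\}$ and $\psi(z)\in\{1,z,z^2\}$,*

$$\sum_{x\in(A_i^k\setminus S_i)\cap\Omega_j}\psi(Z_x)=\sum_{x\in\mathcal L_{ij}}\int_{W_x^k}\psi\phi_j+O(n\log^2n+X_k), \tag{4}$$

$$\max_{u\le k}|m_i^u-\mu_i|\le Cn^{-2}\big(\Delta Y_i^k+X_k+n\log^2n\big). \tag{5}$$

*Proof.* A pixel's list and its position in that list are decided before its intensity is read. The intensities in each list are therefore an initial part of an i.i.d. sequence of length $n^2$. Transform that sequence to uniform variables $U_s$.

By Bernstein's inequality, whp the following holds for every block $I$ of consecutive indices and every dyadic interval $H$ of length at least $1/(2n)$:

$$\big|\#\{s\in I:U_s\in H\}-|I||H|\big|\le C\big(\sqrt{|I||H|\log n}+\log n\big).$$

Let $(b_s)$ be any monotone sequence in $[0,1]$, and expand each $b_s$ in binary. This decomposes $\{(s,u):u\le b_s\}$ into rectangles $I\times H$. Those with $|H|=2^{-l}$ number at most $2^l$ and have disjoint blocks $I$. By the Cauchy–Schwarz inequality, their errors total $O(n\log n)$. The remainder after the finest scale is covered by one more such family, which contains $O(n\log n)$ points.

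Summing over scales gives an error $O(n\log^2n)$, uniformly over monotone sequences. Taking differences gives the same bound for nested intervals. Intersecting nested intervals with a half-line preserves nesting, so integration by parts extends the bound to $\psi=z$ and $\psi=z^2$.

Apart from the pixels counted by $X_k$, the set $(A_i^k\setminus S_i)\cap\Omega_j$ equals $\{x\in\mathcal L_{ij}:Z_x\in W_x^k\}$. Indeed, a frontier pixel lies in the current window exactly when it is the minimizer. This proves (4).

For (5), we may suppose that the maximum $M$ is attained at $k$. The mean of $\phi_j$ restricted to an interval lies between $\mu_j$ and the interval's midpoint. On $W_x^k$ it is thus within $M$ of $\mu_i$ if $j=i$, and within $M+\Delta$ otherwise. Whp the noise in each seed sums to $O(n\log n)$. Hence (4) gives

$$M|A_i^k|\le M(|A_i^k|-|S_i|)+\Delta Y_i^k+O(n\log^2n+X_k).$$

Since $|S_i|\ge cn^2$, (5) follows. ∎

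Put $k_0=k(q-3\Delta)$.

**Lemma A.4** *Let $a<3/4$. Whp the following holds for every $k$ such that $|m_i^u-\mu_i|\le\Delta/2$ and $t_u\le q+\Delta$ for $i=1,2$ and all $u<k$.*

*(a) At step $\min(k,k_0)$, region 1 is within distance $\Delta^{-4/3}n^\epsilon$ of $S_1$, and region 2 is within that distance of $\Omega_2$.*

*(b) Every pixel counted by $X_k$ is marginal.*

*Proof.* Pixels allocated before step $\min(k,k_0)$ satisfy $|Z_x-\Delta|\le q-\Delta$. So (a) follows from Lemma A.1 with $g=a$.

For (b), put $T_u=\max_{u'\le u}t_{u'}$. We claim that if region $i$ is idle at step $u$, then $|Z_x-m_i^u|\ge T_u$ throughout $F_i^u$. This holds for $u=0$. An idle region keeps its mean, and its frontier can only shrink. So the claim persists if the same region is idle at step $u+1$. If instead it moves at step $u+1$, then $t_{u+1}\ge T_u$, and the claim holds for the other region.

Now let $x$ be contested, and let $u$ be the step whose move puts $x$ in its second frontier. By (a), $u\ge k_0$. At that step $x$ is in the frontier of the idle region $i$, so $|Z_x-m_i^u|>q-3\Delta$. It is later allocated at a level of at most $q+\Delta$. Both means have absolute value at most $3\Delta/2$, so $x$ is marginal. ∎

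## B Proofs Of Theorem 3.1(i), Theorem 3.1(iii) And Theorem 3.2

**Lower bounds.** Let $\lambda=n^{-g}$ and $L=\lambda^{-4/3}$, where

$$0<g\le2a,\qquad g<3/4,\qquad 79g/36<1+a. \tag{6}$$

We show by induction that $|m_i^k-\mu_i|\le\lambda/2$ for all $k\le k(q-\lambda)$. Suppose this holds before step $k$. Every pixel added to region $i$ then has $|Z_x-\mu_i|\le q-\lambda/2$. In $\Omega_1$, this event has probability at most $1/2-c\lambda$.

By Lemma A.1, the regions are within $Ln^\epsilon=o(n)$ of $S_1$ and $\Omega_2$ respectively. Thus $X_k=Y_1^k=0$ and $Y_2^k\le n^{1+\epsilon}L^{43/48}$. By (6), the right side of (5) is $o(\lambda)$, which completes the induction.

By absorption, region 2 contains $\mathcal N_2$ at step $k(q-\lambda)$. In particular,

$$\text{region 1 never contains a pixel of }\Omega_2\text{ with }d(x)\ge C\log^2n. \tag{7}$$

Now declare a pixel open if $|Z_x|\le q-2\lambda$. Since $\Delta^2\le\lambda$, this has probability at least $1/2-C\lambda$ everywhere. Put $r=Ln^{-2\epsilon}$, and take $x\in\Omega_1$ with $d(x)\le r$. By (P3), monotonicity and duality, with probability $1-o(1)$ there is an open circuit around $x$ between radii $10r$ and $Ln^{-\epsilon}$.

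Since $\Gamma_0$ is $C^2$, the circuit reaches depth $r$ in $\Omega_2$, so it meets $\mathcal N_2$. It misses region 1 and is therefore absorbed by region 2. Hence $x$ is misclassified. There are at least $cnr$ such pixels $x$, and whp at least half of them have a circuit, by Markov's inequality. Thus whp

$$D_n\ge cn^{-1+4g/3-2\epsilon}.$$

If $a<18/61$, then $g=2a$ satisfies (6), which gives the lower bound in (3). If $a\ge31/48$, every $g\in(0,3/4)$ satisfies (6), which gives part (iii).

**Upper bound.** Let $a<18/61$, and put

$$L=\Delta^{-8/3},\qquad \eta=\frac{\beta\Delta^2}{4\alpha},\qquad \tau=q+2\eta .$$

By (2), for $x\in\Omega_1$,

$$P(|Z_x-\Delta|\le\tau-\eta)\ge\tfrac12+c\Delta^2,\qquad P(|Z_x|\le\tau+\eta)\le\tfrac12-c\Delta^2. \tag{8}$$

Let $\mathcal K$ be the set in Lemma A.1 for the second event, with $T=\Omega_2$ and $g=2a$.

We show by induction that $|m_i^k-\mu_i|\le\eta$ for $k\le k(\tau)$. If this holds before step $k$, then $A_2^k\cap\Omega_1\subset\mathcal K$. By Lemma A.4, the contested pixels of $\Omega_1$ are marginal pixels of $\mathcal K$. By (7), both $Y_1^k$ and the number of contested pixels in $\Omega_2$ are $O(n\log^2n)$. So (5) gives

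$$|m_i^k-\mu_i|\le C\big(\Delta L^{43/48}n^{\epsilon-1}+n^{-1}\log^2n\big)=o(\Delta^2),$$

because $61a/18<1$. This completes the induction.

At step $k(\tau)$, region 2 is therefore within distance $Ln^\epsilon$ of $\Omega_2$. By Lemma A.2, the first event in (8) provides a net of mesh $2Ln^\epsilon$ in $\Omega_1$. This net misses region 2, so region 1 absorbs it. Together with (7), this places every misclassified pixel within distance $CLn^\epsilon$ of $\Gamma$. Since $\epsilon$ is arbitrary, part (i) follows.

**Frozen means.** Whp the seed means have errors $O(n^{-1}\log n)$, which is $o(\Delta^2)$ when $a<3/8$. Both inductions are then unnecessary. The remaining arguments, with $g=2a$, require only $g<3/4$. This proves Theorem 3.2. ∎

## C Proof Of Theorem 3.1(ii)

Since $18/61<a<31/48$, we can choose $g$ with

$$1+a<79g/36<1+1.1a,\qquad g<\min(2a,3/4). \tag{9}$$

These inequalities imply $g>a$. Take $\epsilon$ small relative to the gaps in all these inequalities, and put

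$$\lambda=n^{-g},\qquad b=\lambda n^\epsilon,\qquad \tau=q-\lambda,\qquad k_1=k(\tau),$$

$$L=\lambda^{-4/3},\qquad \ell=Ln^{-2\epsilon},\qquad r=Ln^{-\epsilon},\qquad R=Ln^{-\epsilon/2},\qquad M=\ell^{91/48}n^{-\epsilon}.$$

Define also the constants $J=\lceil12/\epsilon\rceil$ and $K=2J+4$.

### C.1 A percolation lemma

Label the pixels of $\mathbb Z^2$ independently as *core*, as belonging to one of the *bands* $1,\dots,J$, or as closed. Each band has probability $b$. The core and bands $1,\dots,J-1$ together have probability $p\in[1/2-C\lambda,1/2]$.

A pixel $x$ is an *anchor* if a core path joins it to distance $\ell$. Its *body* is its core cluster within $\Lambda(x,2\ell)$.

**Lemma C.1** *With probability $1-O(n^{-3})$, the following statements hold.*

*(a) Every anchor in $V$ has a body of at least $M$ pixels.*

*(b) Every rectangle in $V$ with $2r+1$ rows is crossed from left to right by a path of core and band pixels with two properties. Each subpath of diameter at most $K\ell$ omits some band. Each subpath of diameter at least $(K-1)\ell$ contains an anchor.*

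*(c) All but $o(n^2)$ pixels of $V$ are surrounded, between radii $3r$ and $R$, by a circuit made of the core and bands $1,\dots,J-1$.*

*Proof.* By (P1), (P3) applies on scales up to $C\ell$ to all probabilities within $O(b)$ of $1/2$.

(a) Put $h=\ell n^{-\epsilon/2}$. Let $H(y)$ be the event that $\Lambda(y,3h)$ contains a connected set of at least $M$ core pixels, joined by a core path in $\Lambda(y,10h)$ to a core circuit between radii $8h$ and $10h$.

To bound its probability, count the pixels of $\Lambda(y,h)$ joined by core paths to the boundary of $\Lambda(y,10h)$. By (P3), the mean count is $h^{91/48}n^{o(1)}$. Using three disjoint annuli, two pixels at distance $s$ are both counted with probability at most $(sh)^{-5/48}n^{o(1)}$. The second moment is thus at most $h^{91/24}n^{o(1)}$. By the Paley–Zygmund inequality, the count exceeds $M$ with probability at least $n^{-o(1)}$. Adding circuits between radii $2h,3h$ and between radii $8h,10h$, by Harris's inequality, gives $P(H(y))\ge n^{-o(1)}$.

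The body of an anchor $x$ crosses one of four rectangles, say $x+[\ell/2,\ell]\times[-\ell,\ell]$, in the short direction. Let $\gamma_1$ be the lowest core crossing of that rectangle, $\gamma_2$ the lowest strictly above $\gamma_1$, and so on. Every core crossing meets some $\gamma_j$. Given $\gamma_j$, the pixels above it in the infinite vertical strip retain their original distribution. Replace the other pixels by independent copies.

Choose $c\ell/h$ centers $y$ whose squares $\Lambda(y,10h)$ occupy disjoint columns of the strip. Place each so that $\Lambda(y,3h)$ lies just above the highest pixel of $\gamma_j$ in the columns it spans. If $H(y)$ occurs, its outer circuit meets $\gamma_j$. Following the connection from the large set until it first reaches $\gamma_j$ uses only original pixels. So that set is attached to $\gamma_j$ within $\Lambda(x,2\ell)$.

These trials are conditionally independent, and all fail with probability at most $\exp(-n^{\epsilon/2-o(1)})$. A union bound over $x$ and $j$ proves (a).

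(b) Start with all core and band pixels open. By (P1) and (P2), with the required probability every closed cluster within distance $n$ of $V$ has diameter at most $r/2$. We shall close most band pixels while keeping these diameters below $r$.

Tile the plane by boxes of side $\ell$. A *pattern* for a pixel $v$ chooses a set of bands for the box of $v$ and for each of its eight neighbors. It closes those bands in those boxes, except that in the box of $v$ it acts only on pixels lexicographically before $v$. There are at most $2^{9J}$ patterns, and each yields independent pixels. A band pixel $v$ is *important* if some pattern produces four arms around $v$ between radii $1$ and $\ell$.

We first show that, with the required probability,

$$\text{no square of side }(K+3)\ell\text{ meeting }V\text{ contains }J\text{ important pixels.} \tag{10}$$

Fix $J$ distinct pixels in such a square, and let $e_1,\dots,e_{J-1}$ be the edge lengths of their minimum spanning tree. For $1\le s<\ell$, group the pixels by linking those at distance at most $s$. A group that exists for exactly $s\in[s_1,s_2)$ has diameter at most $Js_1$ and is at distance at least $s_2$ from the other pixels. Give it the annulus with radii $2Js_1$ and $s_2/4$ around one of its members, if that annulus is nonempty.

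These annuli are disjoint and avoid the $J$ pixels. If all $J$ pixels are important, each annulus has four arms for some pattern. Moreover, the product of $s_2/s_1$ over all groups equals $\ell\prod_i\min(e_i,\ell)$. By independence and (P3), all $J$ pixels are important with probability at most

$$n^{o(1)}\,b^J\,\ell^{-5/4}\prod_i\min(e_i,\ell)^{-5/4}.$$

Summing over labeled trees and positions gives at most $n^{2+o(1)}(b\ell^{3/4})^J$. Since $b\ell^{3/4}=n^{-\epsilon/2}$, this is $O(n^{-3})$, which proves (10).

In each box meeting $V$, close every band that has no important pixel in that box. Do this in 100 rounds, according to the box coordinates modulo 10, and proceed lexicographically within each box. Whenever a pixel is closed, its surroundings agree with one of its patterns, so it does not have four arms.

Within one round, call a closed cluster *large* if it is not contained in the $(\ell+1)$-neighborhood of a single box of that round. These neighborhoods are disjoint and nonadjacent. Two large clusters cannot merge, because the pixel joining them would have four arms. A large cluster can gain pixels only in neighborhoods that it already meets, and the other clusters stay inside their neighborhoods. So each round increases the largest diameter by $O(\ell)$.

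At the end, all the closed clusters concerned have diameter less than $r$. By duality, each rectangle in (b) has an open crossing. By (10), the boxes met by a subpath of diameter at most $K\ell$ retain fewer than $J$ bands in total, so the subpath omits a band.

Next, a subpath of diameter $(K-1)\ell$ crosses at least $2J+2$ consecutive columns, or rows, of boxes. Fewer than $J$ of the boxes it meets retain a band. It therefore crosses some two consecutive columns, or rows, using only core pixels, and so it contains an anchor.

(c) Since $R\le\xi(p)$, (P3) and duality show that each pixel lacks a circuit with probability $o(1)$. These events are independent within each residue class modulo $2R+1$. Each class has polynomially many members, so Hoeffding's inequality proves (c). ∎

### C.2 Bounds up to step $k_1$

We show by induction that whp

$$|m_1^k-\Delta|\le\lambda/2,\qquad |m_2^k|\le\Delta/2\qquad(k\le k_1). \tag{11}$$

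Suppose these bounds hold before step $k$. Then $A_1^k\setminus S_1$ lies in the set $\mathcal K$ of Lemma A.1 for $T=S_1$ and the event $|Z_x-\Delta|\le q-\lambda/2$. Thus $Y_1^k=0$, and region 1 misses

$$U=\{x\in V:\operatorname{dist}(x,S_1)>Ln^\epsilon\}.$$

Pixels added to region 2 have $|Z_x|\le q+\Delta$, an event of probability $1/2+O(\Delta)$ in $\Omega_1$. By (P3), such pixels of $\Omega_1$ join a given location to distance $1/\Delta$ with probability at most $\Delta^{1/10}$. Markov's inequality gives $Y_2^k=o(n^2)$.

A contested pixel is marginal by Lemma A.4. It belongs to $\mathcal K$ through a path in region 1, and it is adjacent to a disjoint path in region 2 that reaches distance $1/\Delta$. Neither path contains the pixel itself. By the inequalities of Reimer and Markov, and by (9),

$$X_k\le n^{1+\epsilon}L^{43/48}\Delta^{1.1}=o(\lambda n^2).$$

These bounds count sets that do not depend on $k$, so they hold simultaneously for all $k$. Now (5) completes the induction. It also follows that the error term in (4) is $o(\lambda n^2)$ up to step $k_1$.

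We record two consequences. First, Lemma A.4(a) and (5) give

$$\max_{u\le k_0}|m_2^u|\le Cn^{a/3-1+\epsilon}=o(\lambda). \tag{12}$$

Second, absorption gives $\mathcal N_2\subset A_2^{k_0}$. Take $x\in(A_2^{k_1}\setminus A_2^{k_0})\cap\Omega_2$ with $d(x)\ge C\log^2n$. Its path to $S_2$ in $A_2^{k_1}$ enters $A_2^{k_0}$ within distance $4\log^2n$. The pixel just before the entry lies in $F_2^{k_0}$ and is allocated before step $k_1$, so it is marginal. Whp there are $O(\Delta n^2)$ marginal pixels. Since $g<2a$,

$$\Delta\,\big|(A_2^{k_1}\setminus A_2^{k_0})\cap\Omega_2\big|\le C\Delta^2n^2\log^4n=o(\lambda n^2). \tag{13}$$

### C.3 Growth forces the mean upward

Write $A^k=A_2^k$ and $m^k=m_2^k$. Let $k\in[k_0,k_1]$ satisfy $m^u\le m^k$ for all $u\in[k_0,k]$. We claim that

$$\Delta\sum_{x\in A^{k_1}\setminus A^k}(Z_x-m^k)^2\le Cn^2\big\{(m^{k_1}-m^k)_++\lambda\big\}. \tag{14}$$

Put $\delta=\max_{k\le u\le k_1}(m^k-m^u)$, so that $0\le\delta\le\Delta$. Fix $k'\in[k,k_1]$, and measure intensities by $y=z-m^k$. Let $\varphi_j(y)=\phi_j(m^k+y)$.

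Take $x\in\mathcal L_{2j}$. By (12), $W_x^k$ is empty or is an interval $[y_1,y_2]\ni0$ with $y_1+y_2\le2\lambda$. The windows for $x$ at steps in $[k,k')$, if there are any, form an interval $[y_3,y_4]$ with $y_3+y_4\ge-2\delta$. Put

$$E=W_x^{k'}\setminus W_x^k,\qquad E_0=\{y\in E:\ y<0,\ -y\notin E\}.$$

If $y\in E_0$, then either $-y>y_4$ or $-y\in W_x^k$. Hence

$$E_0\subset[y_3,y_3+2\delta]\cup[y_1-2\lambda,y_1],$$

where the second interval is omitted if $W_x^k$ is empty.

If $E_0$ is nonempty, then $y_3<0$. The density $\varphi_j$ is symmetric and unimodal about a point within $O(\Delta)$ of zero, so $2|y_3|\varphi_j(y_3)\le\int_{y_3}^{y_4}\varphi_j+O(\Delta)$. Since $\delta\Delta\le\lambda$, we obtain

$$\int_{E_0}|y|\varphi_j\le\delta\int_{W_x^{k'}}\varphi_j+O(\lambda),\qquad \Delta\int_{E_0}\varphi_j=O(\lambda).$$

In $E\setminus E_0$, every negative point is paired with its reflection. We have

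$$\varphi_j(y)/\varphi_j(-y)=\exp\{2y(\mu_j-m^k)/\sigma_j^2\},$$

and (11) gives $\mu_1-m^k\ge\Delta/2$. The integral of $y\varphi_j$ over $E\setminus E_0$ is therefore at least $c\Delta\int_{E\setminus E_0}y^2\varphi_1$ when $j=1$. It is at least $-C\Delta\int_{E\setminus E_0}\varphi_2$ when $j=2$.

Sum these inequalities over the two lists, apply (4) at $k$ and $k'$, and use (13). This gives

$$
\begin{aligned}
|A^{k'}|(m^{k'}-m^k)&=\sum_{x\in A^{k'}\setminus A^k}(Z_x-m^k)\\
&\ge c\Delta\sum_{x\in A^{k'}\setminus A^k}(Z_x-m^k)^2-\delta\big(|A^{k'}|-|S_2|\big)-C\lambda n^2 .
\end{aligned}
$$

Choosing $k'$ with $m^{k'}=m^k-\delta$ yields $\delta|S_2|\le C\lambda n^2$, so $\delta=O(\lambda)$. Choosing $k'=k_1$ then proves (14).

### C.4 Relabeling the pixels not yet admitted

Fix $w\in\lambda\mathbb Z\cap[-\Delta,\Delta]$ as a candidate for the value of $m^{k_1}$. There are at most $n$ candidates. By (2), the interval $I_w=[w-\tau+\lambda,\,w+\tau-\lambda]$ has foreground probability in $[1/2-C\lambda,1/2]$. We define labels as follows.

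- In $\Omega_1$, bands $1,\dots,J-1$ are consecutive intervals of intensities, each of probability $b$, at the upper end of $I_w$. The rest of $I_w$ is the core. Band $J$ is the interval of probability $b$ just above $I_w$.
- In $\Omega_2$, use independent randomization to give the labels the same distribution, with only pixels satisfying $|Z_x|\le q_*$ being core or band. This is possible because that event has probability at least $1/2+c$. Band numbers are chosen uniformly and independently of the intensities.
- Outside $V$, use independent labels with the same distribution.

For a suitable $\zeta=Cb$, all band intensities in $\Omega_1$ exceed $w-\zeta+\tau$. Note that $\zeta=o(\Delta)$.

Form a modified image by replacing the intensities of the band pixels in $\Omega_1\cap U$ with $+\infty$. Run SRG on it as long as the level is finite. Let $B_w$ be its region 2 at the first step, at or after its own $k_0$, at which the background mean is at least $w-\zeta$. If there is no such step, let $B_w$ be empty. Call an anchor *reached* if its body meets $B_w$.

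Consider the squares $Q\subset U$ of side $(K+10)\ell$ with corners in $\ell\mathbb Z^2$. Call $Q$ *$j$-active* if both of the following hold:

- it contains a reached anchor and an unreached anchor, together with their $2\ell$-neighborhoods;
- these anchors are joined in $Q$ by a path of core and band pixels that omits band $j$.

Call $Q$ *active* if it is $j$-active for some $j$.

Condition on the modified image, the set of core pixels and the set of band pixels. This fixes $B_w$, the anchors and their bodies. The band numbers in $U$ remain independent and uniform. By symmetry, the conditional probability that $Q$ is $J$-active is at least $1/J$ times the conditional probability that it is active.

The squares split into boundedly many families of disjoint squares, and these events are conditionally independent within each family. Chernoff's inequality gives, with probability $1-O(n^{-3})$,

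$$\#\{\text{active squares}\}\le C\big(\#\{J\text{-active squares}\}+\log n\big). \tag{15}$$

So whp (15) and the conclusions of Lemma C.1 hold for all candidates $w$ at once.

Now choose $w$ with $|w-m^{k_1}|\le\lambda$. Let $k$ be the first step at or after $k_0$ with $m^k\ge w-\zeta$. Then $k\le k_1$ and $m^{k_1}-m^k\le\zeta+\lambda$, and (14) applies to $k$.

Before step $k$, every window of region 2 lies below $w-\zeta+\tau$. From step $k_0$ on, this follows from the definition of $k$. At earlier steps, the upper endpoints are at most $q-5\Delta/2$. Since region 1 misses $U$, no modified pixel has been allocated. The two runs therefore agree up to step $k$, and

$$B_w=A^k\supset\mathcal N_2 .$$

All pixels of $V$ in the core or in bands $1,\dots,J-1$ satisfy $|Z_x-m^{k_1}|\le\tau$. By absorption, in each $J$-active square the body of the unreached anchor lies in $A^{k_1}\setminus A^k$.

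For a small constant $h_0$, whp every connected set of $s\ge\log^2n$ pixels has $|Z_x|\ge h_0$ at half of its pixels or more. Indeed, there are at most $n^2(6e)^s$ such sets, and each fails with probability at most $2^s(Ch_0)^{s/2}$. So each of these bodies contributes at least $cM$ to the sum in (14). Each pixel lies in boundedly many squares. Combining (14), (15) and (9) gives

$$\frac rn\,\#\{\text{active squares}\}\le\frac{Cr}{n}\Big(\frac{bn^2}{\Delta M}+\log n\Big)\le Cn^{1+a-79g/36+6\epsilon}+o(1)=o(1). \tag{16}$$

### C.5 Completion of the proof

Discard every pixel $z\in\Omega_1$ of any of the following three kinds:

- $z$ is within distance $2Ln^\epsilon$ of $S_1$;
- the row of $z$ is within distance $2r$ of an active square;
- $z$ has no circuit as in Lemma C.1(c).

By (16), only $o(n^2)$ pixels are discarded. Let $z$ be any other pixel of $\Omega_1$.

Since $S_1$ is a square, the distance to $S_1$ is nondecreasing in one of the two horizontal directions from $z$. Take the rectangle with $2r+1$ rows, centered on the row of $z$, that runs in this direction from $z$ to distance $R$ from the border of $V$. Consider its crossing from Lemma C.1(b).

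The last anchor on the crossing is deep in $\Omega_2$. Its body meets $\mathcal N_2$, so it is reached. Consecutive anchors on the crossing are joined by subpaths of diameter at most $K\ell$, each of which omits a band. If exactly one of two consecutive anchors were reached, there would be an active square near the row of $z$. All the anchors are therefore reached.

The body of the first anchor lies at distance less than $3r$ from $z$. Thus $A^k$ has a pixel inside the circuit around $z$. That pixel is joined within $A^k$ to $S_2$, which is outside the circuit, so $A^k$ meets the circuit. The circuit lies in $U$ and uses only the core and bands $1,\dots,J-1$. By absorption it is contained in $A^{k_1}$. It separates $z$ from $S_1$, so $z$ ends in the background region.

Finally, $\mathcal N_2\subset A^{k_0}$ implies that region 1 acquires only $O(n\log^2n)$ pixels of $\Omega_2$. Hence $|\widehat\Omega_1\setminus S_1|=o_P(n^2)$. ∎
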